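# Two Dichotomies for Łukasiewicz and Gödel Connectives in the Heads and Bodies of Fuzzy Answer Set Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fuzzy answer set program may use Łukasiewicz and Gödel connectives on both sides of a rule. Alviano and Peñaloza (2015) proved that coherence is $\Sigma^P_2$-hard for several combinations of these connectives. They also gave quantifier-free translations into satisfiability modulo theories (SMT) for acyclic programs and for certain head cycle free programs. This paper classifies every choice of head and body connectives, for propositional programs with rational constants written in binary. The choices reduce to 64 classes, of which 17 are NP-complete and 47 are $\Sigma^P_2$-complete. For head cycle free programs, with no atom repeated in a head, the numbers are 48 and 16. In particular, head connectives alone can cause $\Sigma^P_2$-hardness, and so can the two conjunctions in the absence of head cycles. Each of the NP-complete classes has a polynomial-time translation into quantifier-free linear real arithmetic that captures all its real-valued stable models. None of the other classes has one, unless NP = coNP.

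## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1991). In fuzzy answer set programming (FASP), atoms take degrees in $[0,1]$, and a rule demands that its head be at least as true as its body (Van Nieuwenborgh et al. 2007). Conjunction and disjunction then come in two standard versions: the Łukasiewicz connectives $\otimes,\oplus$ and the Gödel connectives $\barwedge,\veebar$. These interact in ways that have no Boolean counterpart.

**Example 1.** Two sensors with reliabilities $p$ and $q$ must jointly support an alarm of degree $s$. The alarm has degree at least $\frac12$, and at least the smaller reliability. This is expressed by
$$p\otimes q\leftarrow s\qquad s\leftarrow\tfrac12\qquad s\leftarrow p\barwedge q.$$
In every model, one of $p,q$ equals $1$ and the other equals $s$. Hence there are exactly two stable models, both with $s=\frac12$. The program makes a discrete choice, although it has neither negation nor disjunction. ∎

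The central reasoning task is *coherence*, the existence of a stable model. For Boolean disjunctive programs it is $\Sigma^P_2$-complete (Eiter and Gottlob 1995), and Truszczyński (2011) classified its complexity by the shapes of the rules. For FASP, Blondeel et al. (2014) proved NP-completeness for $\oplus$ in heads and $\otimes$ in bodies, and $\Sigma^P_2$-hardness for more general programs. Alviano and Peñaloza (2015, Theorem 1) proved $\Sigma^P_2$-hardness in three cases:

- $\otimes$ on both sides;
- $\veebar$ in heads, with either conjunction in bodies;
- $\oplus$ in heads, with $\oplus$ and either conjunction in bodies.

These bounds determine which solvers can be used, since satisfiability of quantifier-free linear real arithmetic is in NP. Janssen et al. (2012) extended completion and loop formulas to FASP. Alviano and Peñaloza (2015, Theorem 5) gave a quantifier-free ordered completion for head cycle free (HCF) programs whose heads use only $\oplus,\barwedge$ and whose bodies have no recursive $\oplus$. Mushthofa et al. (2015) reduced the so-called self-reinforcing cycle free programs to programs with atomic heads.

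We determine the complexity of every combination of connectives, with and without head cycles. Since $\barwedge$ in heads and $\veebar$ in bodies can be eliminated, a combination is given by a set $H\subseteq\{\oplus,\otimes,\veebar\}$ for heads and a set $B\subseteq\{\oplus,\otimes,\barwedge\}$ for bodies. Table 1 shows the result, which is stated as Theorem 3.

**Table 1.** Conditions under which coherence is NP-complete. In all other cases it is $\Sigma^P_2$-complete.

| $H$ | all programs | HCF programs |
|---|---|---|
| $\emptyset$ | $B\ne\{\oplus,\otimes,\barwedge\}$ | $B\ne\{\oplus,\otimes,\barwedge\}$ |
| $\veebar$ | $B=\emptyset$ | $B\ne\{\oplus,\otimes,\barwedge\}$ |
| $\oplus$ | $B\subseteq\{\otimes,\barwedge\}$ | $\{\oplus,\barwedge\}\not\subseteq B$ |
| $\oplus,\veebar$ | $B=\emptyset$ | $\{\oplus,\barwedge\}\not\subseteq B$ |
| $\otimes$ | $B\subseteq\{\oplus\}$ | $\{\otimes,\barwedge\}\not\subseteq B$ |
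| $\otimes,\veebar$ | $B=\emptyset$ | $\{\otimes,\barwedge\}\not\subseteq B$ |
| $\oplus,\otimes$ | $B=\emptyset$ | $B\subseteq\{\oplus,\otimes\}$ or $B=\{\barwedge\}$ |
| $\oplus,\otimes,\veebar$ | never | $B\subseteq\{\oplus,\otimes\}$ or $B=\{\barwedge\}$ |

The lower bounds (Section 4) strengthen the hardness theorem of Alviano and Peñaloza. Their third case needs no conjunction. Heads with $\otimes$ and bodies with $\barwedge$ are hard, as are heads with $\veebar$ and bodies with $\oplus$. The three head connectives together are hard without any body connective.

The upper bounds (Section 5) extend quantifier-free translations beyond the scope of their ordered completion. They cover, for instance, any two head connectives with arbitrary head cycles when $B=\emptyset$, and all HCF programs with Łukasiewicz bodies. For HCF programs whose bodies use $\otimes$ and $\barwedge$, the two head connectives that ordered completion leaves out behave differently: $\veebar$ can be added, whereas $\otimes$ causes $\Sigma^P_2$-hardness.

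## 2 Background

We adopt the language of Alviano and Peñaloza (2015).

### 2.1 Fuzzy Answer Set Programming

An *atom* is a propositional atom or a constant in $[0,1]$. Constants of input programs are rational and written in binary. *Expressions* are built from atoms by negation $\sim$ and four binary connectives. An interpretation $I$ maps propositional atoms to $[0,1]$, and evaluates expressions by
$$\begin{aligned}
&{\sim}a=1-a,\qquad a\otimes b=\max(0,a+b-1),\qquad a\oplus b=\min(1,a+b),\\
&a\barwedge b=\min(a,b),\qquad a\veebar b=\max(a,b).
\end{aligned}$$

A *rule* $\alpha\leftarrow\beta$ has any expression $\beta$ as its body. Its head is $\alpha=a_1\odot\cdots\odot a_k$, for one connective $\odot$ and $k\geq1$ atoms, which may be constants and may repeat. The rule holds in $I$ if $I(\alpha)\ge I(\beta)$. A *program* $\Pi$ is a finite set of rules, and a *model* satisfies all of them. Interpretations are restricted to the set $At(\Pi)$ of propositional atoms of $\Pi$, and are ordered pointwise.

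A program is *positive* if it has no negation. Given a model $I$ of a positive program, a *countermodel* is a model $J\le I$ with $J\neq I$. An atom $p$ is *changed* if $J(p)<I(p)$, and $I$ is *minimal* if it has no countermodel. The *reduct* $\Pi^I$ replaces each negated expression by its value under $I$. A model $I$ of $\Pi$ is *stable* if it is minimal for $\Pi^I$.

The *dependency graph* has an arc from $p$ to $q$ if some rule has $p$ in its head and $q$ in its body outside negation. Its strongly connected components are the *components* of $\Pi$. A program is *HCF* if no two positions of a head hold atoms of the same component. In particular, an HCF program does not repeat a propositional atom in a head.

The class $(H;B)$ consists of the programs whose head connectives are in $H\cup\{\barwedge\}$ and whose body connectives outside negation are in $B\cup\{\veebar\}$. We omit set braces. Our lower bounds use neither $\barwedge$ in heads nor $\veebar$ in bodies, and they negate only propositional atoms. The classification is therefore the same if any of these features is forbidden.

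### 2.2 Satisfiability Modulo Theories

A *theory* is a finite set of formulas over the reals. The formulas use real-valued symbols, rational numbers, $+$, $-$, comparisons, Boolean connectives and if-then-else terms $\mathit{ite}$. An *encoding* of $\Pi$ is a quantifier-free theory whose models, restricted to the symbols $At(\Pi)$, are exactly the stable models of $\Pi$.

We use one result on linear real arithmetic with rational coefficients: truth of existential sentences is in NP, and truth of $\exists^*\forall^*$ sentences is in $\Sigma^P_2$ (Sontag 1985).

## 3 Structure Simplification

Three transformations are used throughout.

*Flattening* is the usual naming of subexpressions (Mushthofa et al. 2014). In a positive program, each proper non-atomic subexpression $\gamma$ of a body is replaced by a fresh atom $u$, and $u\leftarrow\gamma$ is added. Rules with $\barwedge$ in the head or $\veebar$ in the body are then split into one rule per operand. In the resulting *flat* program, each body is an atom or has the form $a\odot b$, with atoms $a,b$ and $\odot\in\{\oplus,\otimes,\barwedge\}$. An interpretation is extended by $I(u)=I(\gamma)$.

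*Localization* follows the Boolean case (Leone et al. 1997). For a component $C$, let $\Pi_C$ consist of the rules whose head contains an atom of $C$. In $\Pi_C$ we regard as constants all atoms outside $C$, and all maximal body subexpressions in which no atom of $C$ occurs outside negation. Giving these their values under $I$ yields a positive program $\Pi_C^I$ over $C$.

*Duality* exchanges heads and bodies. For a negation-free expression $\gamma$, obtain $\gamma^*$ by swapping $\oplus$ with $\otimes$, swapping $\veebar$ with $\barwedge$, and replacing each constant $c$ by $1-c$. The *dual* of $\alpha\leftarrow\beta$ is $\beta^*\leftarrow\alpha^*$. It is a rule whenever $\beta$ has the shape of a head.

**Proposition 1.**

1. The models of a positive program are the restrictions of the models of its flattening. A model is minimal if and only if its extension is.
2. A model $I$ of $\Pi$ is stable if and only if its restriction to $C$ is minimal for $\Pi^I_C$, for every component $C$.
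3. An interpretation $J$ satisfies a positive rule if and only if $1-J$ satisfies its dual.

## 4 Hardness Results

We reduce from the truth of $\exists z_1,\dots,z_m\,\forall x_1,\dots,x_n\ \psi$, where $\psi$ is a disjunction of terms
$$e\wedge\ell_1\wedge\ell_2\wedge\ell_3 .$$
The $\ell_j$ are universal literals, not necessarily distinct. The *guard* $e$ is an existential literal or the constant $1$.

This problem is $\Sigma^P_2$-hard. Indeed, in an arbitrary 3-DNF one can replace each existential $z$ by a fresh universal $x$, and add the terms $z\wedge\bar x\wedge\bar x\wedge\bar x$ and $\bar z\wedge x\wedge x\wedge x$.

Each literal also serves as a propositional atom. We write $\bar e$ for the complementary guard, with $\bar 1=0$. For a Boolean assignment $\nu$ of the existential variables, a subscript $\nu$ means that the existential literals are replaced by their values.

A *checker* for $\psi$ consists of a positive program $P$, over the existential literals and further *inner* atoms, and a rational interpretation $I^*$ of the inner atoms. For every $\nu$, the interpretation $I^*$ must be a model of $P_\nu$, and it must be minimal exactly when $\psi_\nu$ is valid.

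A checker is completed to a program $\Pi_\psi$ by adding, for each existential $z$ and each inner atom $p$, the rules
$$z\leftarrow{\sim}\bar z\qquad \bar z\leftarrow{\sim}z\qquad b_z\leftarrow{\sim}z\qquad b_z\leftarrow{\sim}\bar z\qquad 0\leftarrow{\sim}b_z\tag{1}$$
$$I^*(p)\leftarrow p\qquad\quad (1-I^*(p))\leftarrow{\sim}p .\tag{2}$$
Here $b_z$ is fresh. These rules contain no binary connective, so they are available in every class.

**Lemma 1.** The stable models of $\Pi_\psi$ are the interpretations that equal $I^*$ on inner atoms, give every $b_z$ the value $1$, and represent on the existential literals an assignment $\nu$ for which $\psi_\nu$ is valid.

### 4.1 One connective on each side

The programs below use the saturation technique of Eiter and Gottlob (1995). Their rules range over all universal variables $x$, universal literals $\ell$, and terms of $\psi$. The first row, and the rule $\ell\otimes\ell\otimes\ell\leftarrow\ell\otimes\ell$, are adapted from Alviano and Peñaloza (2015). The third row develops Example 1.

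| class | rules |
|---|---|
| $(\veebar;\odot)$ for $\odot\in\{\barwedge,\otimes\}$ | $x\veebar\bar x\leftarrow1$; $\ \ell\leftarrow s$; $\ s\leftarrow e\odot\ell_1\odot\ell_2\odot\ell_3$ |
| $(\veebar;\oplus)$ | $x\veebar\bar x\leftarrow\frac14$; $\ \ell\veebar\frac12\leftarrow s$; $\ s\veebar\bar e\leftarrow\ell_1\oplus\ell_2\oplus\ell_3$ |
| $(\otimes;\barwedge)$ | $x\otimes\bar x\leftarrow s$; $\ s\leftarrow\frac12$; $\ s\leftarrow e\barwedge\ell_1\barwedge\ell_2\barwedge\ell_3$ |
| $(\otimes;\otimes)$ | $x\otimes\bar x\leftarrow s$; $\ s\leftarrow\frac12$; $\ \ell\otimes\ell\otimes\ell\leftarrow\ell\otimes\ell$; $\ s\leftarrow e\otimes\ell_1\otimes\ell_2\otimes\ell_3$ |
| $(\oplus;\oplus)$ | $x\oplus\bar x\leftarrow1$; $\ \ell\leftarrow\ell\oplus\ell$; $\ \ell\leftarrow s$; $\ s\leftarrow s\oplus s$; $\ \ell'\oplus\ell'\oplus\ell'\oplus\ell'\leftarrow\ell$; $\ s\oplus\frac12\oplus\bar e\leftarrow\ell_1'\oplus\ell_2'\oplus\ell_3'$ |

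Let $I^*$ assign $\frac14$ to the fresh atoms $\ell'$ of the last row, and $1$ to all other inner atoms.

**Lemma 2.** Each of these programs, together with $I^*$, is a checker for $\psi$.

### 4.2 Atomic bodies and heads without cycles

For the remaining classes, a whole assignment is stored in the degree $T$ of one atom $t$. It is decoded by iterating the tent map. Let $c_i=2^{-i-3}$ for $i\in[1..n]$, let $\delta=c_n$, and define
$$u_1=T-\tfrac14,\qquad u_{i+1}=|u_i|-c_i.\tag{3}$$
The sign of $u_i$ is the value of $x_i$. Although $u_i$ is not monotone in $T$, the pair $(T+u_i,\,T-u_i)$ can be computed by positive rules. Let $R$ consist of the following rules, for all $i<n$ and all terms of $\psi$:
$$\begin{gathered}
x_1\leftarrow(t\oplus t)\otimes\tfrac34\qquad\quad \bar x_1\leftarrow\tfrac14\\
x_{i+1}\leftarrow x_i\otimes(1-c_i)\qquad x_{i+1}\leftarrow\bar x_i\otimes(1-c_i)\qquad \bar x_{i+1}\leftarrow(x_i\barwedge\bar x_i)\oplus c_i\\
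t\leftarrow e\barwedge\big((\ell_1\barwedge\ell_2\barwedge\ell_3)\oplus\delta\big)\qquad\quad s\leftarrow t\otimes\tfrac12\qquad\quad s\leftarrow s\oplus s .
\end{gathered}$$
Intuitively, $t$ is pushed upwards for as long as it represents a satisfying assignment.

**Lemma 3.** If $\psi_\nu$ is valid, every model of $R_\nu$ has $s=1$. Otherwise, some model of $R_\nu$ has $s=0$.

In $R$, the Łukasiewicz connectives only double a degree or shift it by a constant. A head $p\oplus c$ can take over the downward shifts, and a head $p\otimes c$ the upward ones. Neither creates a head cycle. Duality, in turn, can move all connectives into heads. The appendix turns these observations into checkers.

**Theorem 1.** Checkers can be built in polynomial time, and coherence is $\Sigma^P_2$-hard, for:

1. the classes $(\veebar;\barwedge)$, $(\veebar;\otimes)$, $(\veebar;\oplus)$, $(\otimes;\barwedge)$, $(\otimes;\otimes)$ and $(\oplus;\oplus)$;
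2. the HCF programs in $(\emptyset;\oplus,\otimes,\barwedge)$, in $(\oplus;\oplus,\barwedge)$ and in $(\otimes;\otimes,\barwedge)$;
3. the class $(\oplus,\otimes,\veebar;\emptyset)$.

## 5 Translation into SMT

An encoding must be correct for all real interpretations, so our minimality tests treat degrees as indivisible values. An *additive procedure* is a Turing machine with registers for reals. It can load input degrees and constants, and it can copy, add, subtract and compare registers. Its running time is polynomial in the size of the program, whatever the degrees are. A procedure *with guesses* receives polynomially many further reals, and accepts an input if it accepts for some choice of them.

**Lemma 4.** If an additive procedure, possibly with guesses, recognizes the stable models of the programs in a class, then encodings of these programs can be computed in polynomial time.

An additive procedure can also be run "for all sufficiently small $\varepsilon>0$". It stores $a+b\varepsilon$ as the pair $(a,b)$ and compares pairs lexicographically. Since it makes finitely many comparisons, this run agrees with the actual run for every sufficiently small $\varepsilon>0$.

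### 5.1 Least models

A positive program is *definite* if each head is a single propositional atom. Its models include the constant interpretation $1$ and are closed under pointwise infima, so it has a least model. Most of our tests reduce to such programs, with real constants.

**Lemma 5.** Let $P$ be definite.

1. If one of $\oplus,\otimes,\barwedge$ does not occur in $P$, an additive procedure computes the least model of $P$.
2. Suppose that every body has the form $\beta$, $\beta\oplus c$ or $\beta\otimes c$, where $c$ is a constant and $\beta$ is an atom or a Gödel conjunction of atoms. Then an additive procedure decides whether a given interpretation is the least model of $P$.

The case without $\oplus$ is known (Alviano and Peñaloza 2015, Lemma 1). The case without $\barwedge$ adapts the cycle acceleration that Su and Wagner (2004) and Leroux and Sutre (2007) developed for integer constraints.

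### 5.2 Programs with head cycles

If all bodies are atoms, duality turns the search for a countermodel into a least model computation. Two head connectives become two body connectives, so Lemma 5 applies. This is a fuzzy analogue of the dual-normal programs of Fichte et al. (2015).

For $(\otimes;\oplus)$ we examine the lowest degree that a countermodel gives to a changed atom. If this degree is $0$, a Boolean test finds a countermodel. If it is positive, $\oplus$ can be removed from the bodies. For $(\oplus;\otimes,\barwedge)$, a ranking in the style of Ben-Eliyahu and Dechter (1994) works despite head cycles. This last case is close to the reduction of Mushthofa et al. (2015).

**Lemma 6.** An additive procedure decides whether a model of a positive program is minimal, in each of the classes
$$\begin{gathered}
(\oplus;\otimes,\barwedge),\qquad(\otimes;\oplus),\qquad(\emptyset;\oplus,\otimes),\qquad(\emptyset;\oplus,\barwedge),\\
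(\oplus,\otimes;\emptyset),\qquad(\oplus,\veebar;\emptyset),\qquad(\otimes,\veebar;\emptyset).
\end{gathered}\tag{4}$$

### 5.3 Head cycle free programs

Call a program *single-headed* if each head has exactly one occurrence of a propositional atom. If $\Pi$ is HCF, every $\Pi_C$ is single-headed. A non-atomic head then has the form $p\odot c$, once its constants are combined. Below a given model, such rules can be read as follows:
$$\begin{array}{lll}
p\oplus c\leftarrow\beta & \text{as }\ p\leftarrow\beta\otimes(1-c), & \text{always in force;}\\
p\veebar c\leftarrow\beta & \text{as }\ p\leftarrow\beta, & \text{in force if }\beta>c;\\
p\otimes c\leftarrow\beta & \text{as }\ p\leftarrow\beta\oplus(1-c), & \text{in force if }\beta>0.
\end{array}\tag{5}$$
The conditions are monotone, so they can be activated in stages, like the test constraints of Leroux and Sutre (2007). Each stage needs one least model, which is either computed, or guessed and verified.

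**Lemma 7.** An additive procedure with guesses recognizes the minimal models of single-headed positive programs in each of the classes
$$(\oplus,\otimes,\veebar;\oplus,\otimes),\qquad(\oplus,\veebar;\otimes,\barwedge),\qquad(\otimes,\veebar;\oplus,\barwedge),\qquad(\oplus,\otimes,\veebar;\barwedge).\tag{6}$$

Different components of a program may use different tests.

**Theorem 2.** Suppose that, for every component $C$ of $\Pi$, the program $\Pi_C$ lies in a class of (4), or is single-headed and lies in a class of (6). Then an encoding of $\Pi$ can be computed in polynomial time.

This covers the programs treated by the ordered completion of Alviano and Peñaloza (2015, Theorem 5). After their simplification step, each $\Pi_C$ lies in $(\oplus;\otimes,\barwedge)$, even without the HCF assumption.

### 5.4 The classification

The classes of Theorem 1 and those of (4) and (6) leave no gap.

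**Theorem 3.** Let $\mathcal K$ be a class $(H;B)$, or the set of HCF programs in such a class.

1. If $\mathcal K$ meets its condition in Table 1, coherence is NP-complete for $\mathcal K$, and encodings can be computed in polynomial time.
2. Otherwise, coherence is $\Sigma^P_2$-complete for $\mathcal K$. Encodings cannot be computed in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$. Encodings of polynomial size do not exist unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

For the classes without the HCF restriction, deciding whether a given rational interpretation is stable is in P in case 1, and is coNP-complete in case 2.

## 6 Conclusions

Table 1 gives the complexity of coherence for all Łukasiewicz and Gödel connectives in heads and bodies, with and without head cycles. Unless NP = coNP, it also identifies exactly the classes that admit a polynomial-time quantifier-free translation into SMT. The translations apply component by component, so a solver can select them from the dependency graph.

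Our encodings are obtained by unrolling algorithms, and we have neither optimized their size nor implemented them. The reductions of Section 4.2 use constants with linearly many bits, and we do not settle the corresponding cases for a fixed set of constants.

## Appendix A Proofs

All four binary connectives are monotone. Hence, if $I$ satisfies a positive rule and $J\le I$ changes no atom of its head, then $J$ satisfies the rule too. We use this without further mention. We write $I-\varepsilon S$ for the interpretation that lowers $I$ by $\varepsilon$ on the set $S$.

### Proof of Proposition 1

**Part 1.** Splitting rules preserves models, and the extension of a model is a model. Conversely, a model $J$ of the flattening satisfies $J(u)\ge J(\gamma)$ for each fresh atom $u$ naming $\gamma$. Its restriction is therefore a model of the original program.

Countermodels extend to countermodels. If a model $J\le I$ of the flattening agrees with $I$ on the original atoms, then $J(u)\ge I(\gamma)=I(u)$ for each fresh $u$, so $J=I$. Hence countermodels also restrict to countermodels.

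**Part 2.** A countermodel for $\Pi^I_C$, extended by $I$ outside $C$, is a countermodel for $\Pi^I$. Conversely, let $J$ be a countermodel for $\Pi^I$. Choose a component $C$ with a changed atom from which no other such component is reachable. In the bodies of $\Pi_C$, the unnegated atoms outside $C$ are unchanged. Resetting all atoms outside $C$ to their $I$-values thus preserves these bodies and can only raise the heads. So the restriction of $J$ to $C$ is a countermodel for $\Pi_C^I$.

**Part 3.** Structural induction gives $(1-J)(\gamma^*)=1-J(\gamma)$. ∎

### Proof of Lemma 1

Let $I$ be stable. The last rule of (1) gives $I(b_z)=1$, and minimality gives $I(b_z)=\max(1-I(z),1-I(\bar z))$. So one of $z,\bar z$ has value $0$, and the first two rules force the other to $1$. Thus $I$ represents an assignment $\nu$. By (2), it equals $I^*$ on inner atoms.

Every interpretation $I$ of this form is a model of $\Pi_\psi$. An interpretation $J\le I$ satisfies the reduct of (1) exactly when it agrees with $I$ on all $z,\bar z,b_z$, and it always satisfies the reduct of (2). Hence $I$ is stable if and only if $I^*$ is minimal for $P_\nu$, that is, if and only if $\psi_\nu$ is valid. ∎

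### Proof of Lemma 2

Fix $\nu$. In each row, $I^*$ is a model, and the rule for a term with a false guard holds in every interpretation.

Suppose that an assignment falsifies $\psi_\nu$. Give its true literals, its false literals and $s$ the following values:

- $(1,0,0)$ in the first and last rows, with $J(\ell')=J(\ell)/4$ in the last;
- $(\frac14,0,\frac12)$ in the second row;
- $(1,\frac12,\frac12)$ in the third and fourth rows.

Every term with a true guard has a false literal, so its rule holds. The other rules hold by direct evaluation. This is a countermodel.

Now let $\psi_\nu$ be valid, and let $J\le I^*$ be a model. However we select one literal of each universal variable, some term with a true guard consists of selected literals. We show that $J=I^*$.

**Proof for $(\veebar;\barwedge)$ and $(\veebar;\otimes)$.** Select literals of value $1$. Then $J(s)=1$, so all literals have value $1$.

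**Proof for $(\veebar;\oplus)$.** Select literals of value at least $\frac14$. The rule of a selected term gives $J(s)\ge\frac34$. The rules $\ell\veebar\frac12\leftarrow s$ then give $J(\ell)\ge\frac34$ for all $\ell$. The same term now gives $J(s)=1$, and hence $J(\ell)=1$ for all $\ell$.

**Proof for $(\otimes;\barwedge)$.** Let $v=J(s)\ge\frac12$. If $v<1$, then $J(x)+J(\bar x)\ge1+v>2v$, so we can select literals of value above $v$. A selected term gives $J(s)>v$, a contradiction. Thus $v=1$, and all literals have value $1$.

**Proof for $(\otimes;\otimes)$.** We have $J(x)+J(\bar x)\ge\frac32$, so we can select literals of value above $\frac12$. Such a literal satisfies $3J(\ell)-2\ge2J(\ell)-1$, so it has value $1$. Hence $J(s)=1$, and all literals have value $1$.

**Proof for $(\oplus;\oplus)$.** A rule $p\leftarrow p\oplus p$ forces $J(p)\in\{0,1\}$. We can therefore select literals of value $1$, and for these $J(\ell')\ge\frac14$. A selected term gives $J(s)\ge\frac14$, so $J(s)=1$. Then $J(\ell)=1$ and $J(\ell')=\frac14$ for all $\ell$. ∎

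### Proof of Lemma 3

Let $\psi_\nu$ be valid and let $J$ be a model of $R_\nu$. Put $T=\min(J(t),\frac12)$ and define $u_i$ by (3). Then $|u_i|\le\frac14$ for all $i$. We claim that
$$J(x_i)\ge T+u_i\qquad\text{and}\qquad J(\bar x_i)\ge T-u_i .$$
For $i=1$ these read $J(x_1)\ge2T-\frac14$ and $J(\bar x_1)\ge\frac14$, which the first two rules ensure. If the claim holds for $i$, then
$$\begin{aligned}
J(x_{i+1})&\ge T+|u_i|-c_i=T+u_{i+1},\\
J(\bar x_{i+1})&\ge\min(1,\,T-|u_i|+c_i)=T-u_{i+1}.
\end{aligned}$$

By the claim, each variable has a literal of value at least $T$. Some term with a true guard consists of such literals, so $J(t)\ge T+\delta>T$. This means that $J(t)>\frac12$. Hence $J(s)>0$, and the last rule gives $J(s)=1$.

Conversely, take an assignment that falsifies $\psi_\nu$. Let $\sigma_i=1$ if it makes $x_i$ true, and $\sigma_i=-1$ otherwise. Define
$$u_n=\sigma_n\delta,\qquad u_i=\sigma_i(c_i+u_{i+1})\quad(i<n).$$
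Since $c_i=2c_{i+1}$, downward induction shows that $u_i$ has sign $\sigma_i$ and that $\delta\le|u_i|\le2c_i-\delta<\frac18$. So (3) holds for $T=\frac14+u_1\in(\frac18,\frac38)$.

Set $J(t)=T$, $J(x_i)=T+u_i$, $J(\bar x_i)=T-u_i$ and $J(s)=0$. All these values lie in $[0,\frac12)$. The rules for the literals hold by (3). A false literal has value at most $T-\delta$, so the rules for $t$ hold. The rules for $s$ hold because $T<\frac12$. ∎

### Proof of Theorem 1

By Lemma 1 it suffices to build checkers. Part 1 is Lemma 2. For the other parts, flatten $R$. By Proposition 1, Lemma 3 remains true.

**Proof of part 2.** Add $p\leftarrow s$ for every inner atom $p$, and let $I^*$ be constantly $1$. Then $I^*$ is a model. If $\psi_\nu$ is valid, it is the only model. Otherwise the model with $s=0$ is a countermodel. This is a checker in $(\emptyset;\oplus,\otimes,\barwedge)$.

The connective $\otimes$ occurs in this checker only in rules $p\leftarrow q\otimes c$ with $c$ a constant. Such a rule has the same models as
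$$p\oplus(1-c)\leftarrow q .$$
Making this replacement gives a checker in $(\oplus;\oplus,\barwedge)$.

For $(\otimes;\otimes,\barwedge)$, start again from the first checker. It uses $\oplus$ only in rules $p\leftarrow q\oplus q$ and $p\leftarrow q\oplus c$. Replace each rule of the first kind by
$$r\leftarrow q\oplus\tfrac12\qquad p\leftarrow r\otimes r\qquad r\leftarrow s,$$
where $r$ is fresh and $I^*(r)=1$. Since $2\min(1,q+\frac12)-1=\min(1,2q)$, the new rules imply the old one, and every old model with $s=0$ extends to a new one. So we still have a checker.

Next replace each rule $p\leftarrow q\oplus c$, including the new ones, by
$$p\leftarrow c\qquad\quad p\otimes(1-c)\leftarrow q\barwedge(1-c).$$
Together these rules say that $p\ge c$ and $p-c\ge\min(q,1-c)$. This is equivalent to $p\ge\min(1,q+c)$, so the models are unchanged.

In all three programs $\Pi_\psi$, each head has at most one occurrence of a propositional atom. They are therefore HCF.

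**Proof of part 3.** In the flattened $R$, replace each constant or guard $c$ in a body by a fresh atom $k_c$. With another fresh atom $f$, add
$$k_c\leftarrow c\barwedge f\qquad f\leftarrow f\oplus f\qquad 0\leftarrow s,$$
and add $f\leftarrow p$ for every other inner atom $p$. Call the result $Q$.

The constant interpretation $0$ is a model of $Q_\nu$. Any other model has $f=1$, and hence $k_c\ge c$ for all $c$. It therefore restricts to a model of $R_\nu$ with $s=0$. Conversely, such a model of $R_\nu$ extends to a model of $Q_\nu$ by $f=1$ and $k_c=c$. By Lemma 3, $0$ is the only model of $Q_\nu$ exactly when $\psi_\nu$ is valid.

Now dualize every rule of $Q$, replacing each guard $e$ by $\bar e$. The bodies become atoms, and the heads use only $\oplus,\otimes,\veebar$. By Proposition 1, the constant interpretation $1$ is a model of the dual for every $\nu$, and it is the only model exactly when $\psi_\nu$ is valid. This is the required checker. ∎

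### Proof of Lemma 4

Fix $\Pi$, and let $N$ be the polynomial bound on the time and the number of registers. We use the Cook–Levin tableau. For each time up to $N$, introduce one symbol for each register and one for each bit of the discrete configuration.

At time $0$, the input registers equal the symbols $p\in At(\Pi)$, which are constrained to $[0,1]$. The guesses are unconstrained, and all other values are fixed. At a later time, each value is selected from polynomially many earlier values, sums, differences and constants. The selection depends only on the earlier bits and on comparisons between earlier registers. It is thus defined by an equation of polynomial size with nested $\mathit{ite}$ terms.

Finally, require that the last configuration be accepting. The models of this theory are the accepting runs. ∎

### Proof of Lemma 5

Let $L$ be the least model. We first describe a *deletion procedure*. Let $M$ be a model, $U$ a set of propositional atoms, and $g$ a function with $0\le g\le M$ on $U$. For $S\subseteq U$, let $M_S$ equal $g$ on $S$ and $M$ elsewhere. Start with $S=U$, and while $M_S$ violates a rule, delete its head from $S$.

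The head of a violated rule lies in $S$, because $M$ is a model. By monotonicity, it lies in no $S'\subseteq S$ for which $M_{S'}$ is a model. The procedure therefore returns the largest $S$ for which $M_S$ is a model.

For part 1 we may assume that $P$ is flat. Let $n$ be its number of propositional atoms.

**Proof of part 1 without $\oplus$ or without $\barwedge$.** Start from some $J_0\le L$, initially $0$. Let $J_{k+1}(p)$ be the maximum of $J_k(p)$ and the values $J_k(\beta)$ for all rules $p\leftarrow\beta$. Then $J_k\le L$ for all $k$. If $J_{n+1}=J_n$, this interpretation is a model and equals $L$.

Otherwise some atom $p_{n+1}$ increases at step $n+1$. Suppose that $p_k$ increases at step $k\ge2$ through a rule $p_k\leftarrow\beta_k$. Then
$$J_k(p_k)=J_{k-1}(\beta_k)>J_{k-1}(p_k)\ge J_{k-2}(\beta_k),$$
so $\beta_k$ contains an atom $p_{k-1}$ that increases at step $k-1$. In this way we find $p_1,\dots,p_{n+1}$. Put $v_k=J_k(p_k)>0$. There are $i<j$ with $p_i=p_j$, and then $v_i<v_j$.

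Without $\oplus$, a body is at most each of its operands. Thus $v_k\le v_{k-1}$ for all $k$, a contradiction. So in this case $J_n=L$.

Without $\barwedge$, choose $h\in[i+1..j]$ with $v_h$ largest. Put $c=1-v_h$ and $d_k=L(p_k)-v_k\ge0$. Since $v_k>0$, raising an operand of $\beta_k$ above its value in $J_{k-1}$ raises $\beta_k$ by at least as much, up to the cap $1$. Hence $L(p_k)\ge\min(1,v_k+d_{k-1})$, which gives
$$d_k\ge\min(c,d_{k-1})\qquad(i<k\le j).$$
It follows that $d_j\ge\min(c,d_i)$. Since $d_j<d_i$, we must have $d_i>c$. Then $d_h\ge c$, that is, $L(p_h)=1$.

Moreover $J_0(p_h)<1$, because $p_h$ increased. Set $J_0(p_h)=1$ and restart. There are at most $n$ restarts.

**Proof of part 1 without $\otimes$.** We determine the values of $L$ in increasing order. We maintain a set $F$ of atoms whose $L$-values are known and are smaller than those outside $F$. We also maintain that the interpretation $M$, equal to $L$ on $F$ and to $1$ elsewhere, is a model. Initially $F=\emptyset$.

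Let $w$ be the least value of $L$ outside $F$, and let $S$ be the set of propositional atoms with this value. Suppose that $w<1$. We need two facts.

*(a) Lowering $M$ to $w$ on $S$ gives a model.* Consider a rule $p\leftarrow\beta$ with $p\in F\cup S$, so that $L(\beta)\le w<1$. If $\beta$ is an atom or a sum, all its operands have $L$-value at most $w$. If it is a minimum, an operand attaining it does. These operands are constants or lie in $F\cup S$, so the new interpretation gives them their $L$-values, and the rule holds. All other rules have a head of value $1$.

*(b) The value $w$ lies in $W=\{0\}\cup\{M(\beta):\beta\text{ is a body}\}$.* Suppose not, and consider a rule $p\leftarrow\beta$ with $p\in S$ and $L(\beta)=w$. Then $M(\beta)>w>0$.

- If $\beta$ is an atom or a minimum, an operand of $L$-value $w$ is neither a constant nor in $F$. So it is in $S$.
- If $\beta$ is a sum, it has a propositional operand outside $F$. This operand has value at least $w$, so it is in $S$ and the other operand has value $0$.

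In both cases $L-\varepsilon S$ satisfies the rule. For small $\varepsilon$ it satisfies all other rules as well, since they are strict under $L$ or have their head outside $S$. This contradicts the choice of $L$.

Now run the deletion procedure for each $u\in W$ with $u<1$, taking $U$ to be the complement of $F$ and $g=u$. A nonempty result implies $u\ge w$, because $L$ is below every model. For $u=w$ the result is exactly $S$, by (a). By (b), the least successful $u$ is $w$. Add $S$ to $F$ and repeat. If no $u$ succeeds, then $L=M$. There are at most $n$ successful rounds.

**Proof of part 2.** Check that the given interpretation $M$ is a model. We claim that $M\ne L$ if and only if, for some nonempty set $S$ of atoms of positive value, $M-\varepsilon S$ is a model for all small $\varepsilon>0$. The deletion procedure with $g=M-\varepsilon$ decides this condition.

Such a set clearly implies $M\ne L$. Conversely, let $d>0$ be the maximum of $M-L$, and let $S$ be the set of atoms attaining it. It suffices to consider rules $p\leftarrow\gamma$ with $p\in S$ and $M(\gamma)=M(p)$. The value of $\gamma$ is $\min_i a_i+c$ truncated to $[0,1]$, for some atoms $a_i$ and some $c\in[-1,1]$. Let $a$ attain the minimum under $L$. Since $M(\gamma)>0$ and $L(\gamma)\le L(p)<1$,
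$$M(p)\le M(a)+c\le L(a)+c+d\le L(\gamma)+d\le L(p)+d=M(p).$$
Equality holds throughout, so $a\in S$ and $M(a)+c=M(p)$. Thus $M-\varepsilon S$ satisfies the rule. ∎

### Proof of Lemma 6

Let $I$ be a model of $P$. We flatten $P$, and we drop the rules with no propositional atom in the head, which hold below $I$.

**Proof for $H=\emptyset$.** Compute the least model by Lemma 5 and compare it with $I$.

**Proof for $B=\emptyset$.** All bodies are atoms. The dual program $P^*$ therefore consists of definite rules and of rules with constant heads. Its bodies use at most two of $\oplus,\otimes,\barwedge$.

Fix $p$ with $I(p)>0$, and let $0<\varepsilon\le I(p)$. By Proposition 1, $P$ has a model $J\le I$ with $J(p)\le I(p)-\varepsilon$ if and only if the program
$$P^*\ \cup\ \{q\leftarrow1-I(q):q\in At(P)\}\ \cup\ \{p\leftarrow1-I(p)+\varepsilon\}$$
has a model. Rules with constant heads remain true when degrees decrease. So a model exists if and only if the least model of the definite rules satisfies the other rules. Lemma 5 decides this. A countermodel exists if and only if this test succeeds for some $p$ and all sufficiently small $\varepsilon$.

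**Proof for $(\otimes;\oplus)$.** Call a set $S$ of propositional atoms of positive value *removable* if, in every rule whose head meets $S$, each body operand lies in $S$ or has $I$-value $0$. Setting a nonempty removable set to $0$ gives a countermodel. The largest removable set is found by starting from all atoms of positive value and repeatedly deleting the head atoms of an offending rule.

Define $P'$ by rewriting each body $a\oplus b$ as follows. If $I(a)$ and $I(b)$ are both positive, replace it by the constant $I(a\oplus b)$. Otherwise delete one operand of value $0$. Each new body agrees with the old one at $I$, and is at least the old one below $I$. So $I$ is a model of $P'$, and every countermodel for $P'$ is one for $P$. As $P'$ lies in $(\otimes;\emptyset)$, the previous case applies to it.

It remains to show that a countermodel $J$ for $P$ yields a nonempty removable set or a countermodel for $P'$. Let $w<1$ be the least $J$-value of a changed atom, and let $S$ be the set of changed atoms with this value. Let $K$ equal $w$ on $S$ and $I$ elsewhere, so that $J\le K\le I$ and $K\ne I$.

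Consider a rule $\alpha\leftarrow\beta$ of $P$ whose head meets $S$. Then $J(\beta)\le J(\alpha)\le w$. Each operand of $\beta$ thus has $J$-value at most $w$, and so is unchanged or lies in $S$. If $w=0$, this shows that $S$ is removable. In any case,
$$K(\beta)=J(\beta)\le J(\alpha)\le K(\alpha)\le w .$$

Suppose that $w>0$, and that $\beta=a\oplus b$ with $I(a),I(b)>0$. Then $K(a)$ and $K(b)$ are positive and sum to at most $w$. Neither operand is in $S$, so $K(\beta)=I(\beta)$, and $K$ satisfies the rewritten rule. Every other rewritten body equals the original one below $I$. Hence $K$ is a countermodel for $P'$.

**Proof for $(\oplus;\otimes,\barwedge)$.** Call a rule $a_1\oplus\cdots\oplus a_k\leftarrow\beta$ *tight* if $\sum_iI(a_i)=I(\beta)$. Build a list greedily. Append an unlisted propositional atom of positive value whenever it occurs in the head of a tight rule whose propositional body atoms are all listed. We claim that $I$ is minimal if and only if all propositional atoms of positive value are eventually listed.

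Suppose that they are, and that $J$ is a countermodel. Take the first changed atom in the list, and the rule that listed it. Then
$$J(\beta)=I(\beta)=\sum_iI(a_i)>\sum_iJ(a_i),$$
so $J$ violates this rule, a contradiction.

Otherwise, let $v>0$ be the largest value of an unlisted atom, and let $S$ be the set of unlisted atoms of value $v$. Put $K=I-\varepsilon S$. For small $\varepsilon$, $K$ satisfies every rule that is not tight. A tight rule $\alpha\leftarrow\beta$ whose head meets $S$ has an unlisted propositional atom $q$ in its body. Since $I(q)\ge I(\beta)\ge v$, we have $q\in S$. Therefore $K(\beta)\le v-\varepsilon\le K(\alpha)$, and $K$ is a countermodel. ∎

### Proof of Lemma 7

Check that $I$ is a model of $P$, and preprocess $P$ as in the previous proof. We first verify that the readings (5) are exact for all $J\le I$. This is immediate for $\oplus$ and $\veebar$.

For $\otimes$, the rule holds if $J(\beta)=0$. If $J(\beta)>0$, it says that $J(p)\ge J(\beta)+1-c$. In that case $I(\beta)>0$ as well, so
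$$J(\beta)+1-c\le I(\beta)+1-c\le I(p)\le1 .$$
Hence $J(\beta)+1-c$ is the value of $\beta\oplus(1-c)$.

Initially, the *active* rules are those with atomic heads and those of the first line of (5). At each stage, take the least model $L$ of the active rules, and activate every rule of (5) whose condition holds in $L$. Stop when no new rule is activated. There are at most $|P|+1$ stages.

Let $J\le I$ be a model of $P$. If $J$ satisfies the active rules, then $L\le J$. Every condition true in $L$ is then true in $J$, so $J$ also satisfies the newly activated rules. By induction, the final $L$ is below every such $J$, and in particular below $I$.

The final $L$ satisfies all active rules and fails the conditions of the inactive ones, so it is a model of $P$. Therefore $I$ is minimal if and only if $L=I$.

In the first three classes of (6), the active bodies use only $\{\oplus,\otimes\}$, $\{\otimes,\barwedge\}$ and $\{\oplus,\barwedge\}$, respectively. Part 1 of Lemma 5 computes each $L$. In the fourth class, the bodies have the form required by part 2. There we guess each $L$ and verify it. ∎

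### Proof of Theorem 2

An additive procedure can evaluate all expressions under $I$, check that $I$ is a model, and form the programs $\Pi_C^I$. It then applies Lemma 6 or Lemma 7 to each of them. By Proposition 1, it recognizes exactly the stable models. Lemma 4 gives the encoding. ∎

### Proof of Theorem 3

**The cases are exhaustive.** A class $(H;B)$ contains none of the classes of Theorem 1 exactly when all of the following hold:

- $H\ne\{\oplus,\otimes,\veebar\}$ and $B\ne\{\oplus,\otimes,\barwedge\}$;
- if $\veebar\in H$, then $B=\emptyset$;
- if $\otimes\in H$, then $B\subseteq\{\oplus\}$;
- if $\oplus\in H$, then $\oplus\notin B$.

These are the conditions of the middle column of Table 1. Each class satisfying them is contained in a class of (4).

Similarly, the HCF programs of $(H;B)$ include none of the classes in part 2 of Theorem 1 exactly when one of the following holds:

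- $B\subseteq\{\oplus,\otimes\}$;
- $B=\{\otimes,\barwedge\}$ and $\otimes\notin H$;
- $B=\{\oplus,\barwedge\}$ and $\oplus\notin H$;
- $B=\{\barwedge\}$.

These are the conditions of the last column. They are covered by the four classes of (6), in this order.

**Proof of case 1.** Theorem 2 gives the encodings, and hence membership in NP. For NP-hardness, take a CNF formula and use the rules (1) for each variable. For each clause, add a fresh atom $g$, the rule $0\leftarrow{\sim}g$, and a rule $g\leftarrow\ell$ for each literal $\ell$ of the clause.

As in Lemma 1, a stable model represents a Boolean assignment. By minimality, each $g$ equals the maximum of its literals. So the program is coherent if and only if the formula is satisfiable. It is HCF and has no binary connective.

**Proof of case 2.** Hardness is Theorem 1. For membership, name by a variable the value of every subexpression under $I$, and under a candidate countermodel $J$. Coherence then becomes an $\exists^*\forall^*$ sentence of linear real arithmetic of polynomial size, as in Alviano and Peñaloza (2015, Theorem 3). Its truth is decidable in $\Sigma_2^P$.

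Polynomial-time encodings would put a $\Sigma_2^P$-hard problem in NP, which implies NP = coNP.

For the size bound, let $\psi_n$ contain all $(2n)^3$ triples of universal literals, each guarded by its own existential variable. Every 3-DNF over $x_1,\dots,x_n$ is $(\psi_n)_\nu$ for an easily computed $\nu$. By Lemma 1, it is valid if and only if an encoding of $\Pi_{\psi_n}$ is satisfiable together with the equations that fix $\nu$. Encodings of polynomial size, used as advice, would therefore give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

**Checking stability.** The procedures of Lemma 6 use no guesses. On rational inputs they perform polynomially many additions and subtractions of numbers with a common denominator, so they run in polynomial time.

In every class, the existence of a countermodel to a rational interpretation is an existential sentence of polynomial size. Checking stability is thus in coNP. In case 2 it is coNP-hard, by Lemma 1 and Theorem 1 applied to formulas without existential variables. ∎
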